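# The Approximation Threshold of Bounce Rate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A website that publishes a new page must decide which of its old pages will link to it. Shao and Xue model visitors as a Markov chain and prove that choosing $k$ such links to maximize the expected length of a visit is NP-hard. They give no approximation guarantee, and their objective is not monotone.

We determine how well this problem can be approximated. Let $r$ be the probability that a visitor who moves on from the new page goes to an old page instead of leaving the site. For every fixed rational $r\in[0,1)$, the threshold is

$$\Gamma(r)=\frac{(e-1)(1-r)}{e-(e-1)r}.$$

For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves the ratio $(1-\varepsilon)\Gamma(r)$, and achieving $\Gamma(r)+\varepsilon$ is Unique-Games-hard. By the recently announced proof of the Unique Games Conjecture, it is therefore NP-hard. When $r=0$, a greedy algorithm attains $\Gamma(0)=1-1/e$ with no loss. When $r$ is unrestricted, an elementary reduction shows that even the ratio $2^{-N^{1-\varepsilon}}$ is NP-hard on inputs of $N$ bits.

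## 1. Introduction

### 1.1. Application to content platforms

Galleries, news sites and video services add content continually, and each new item has to be connected to what is already there. Only a few old pages can advertise it. A link may hold a visitor who was about to leave, but it may also pull a visitor away from a long session elsewhere on the site. A platform that cares about the total length of a visit has to weigh these two effects.

A third effect appears when the new page links back into the site. Visitors can then reach it repeatedly, so the value of one link depends on all the others. We show that the strength of this feedback determines how well the links can be chosen in polynomial time.

### 1.2. Modeling as a Markov chain

We use the model of (Shao & Xue) without change. Pages are states, a visit is a random walk that eventually leaves the site, and linking a page to the new page $\sigma$ alters that page's transition probabilities. Their main theorem says that exact optimization is NP-hard. We replace it with matching upper and lower bounds on the approximation ratio.

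The threshold has a simple interpretation. Suppose a visit to $\sigma$ is long, and a walk through the old pages reaches $\sigma$ with probability $c$. If returning visitors behave like new ones, the expected length is roughly proportional to $c/(1-rc)$. The number $\Gamma(r)$ is the value of this expression at $c=1-1/e$ divided by its value at $c=1$. We prove that this loss cannot be avoided. We also prove that nothing further need be lost to displaced sessions, or to differences between new and returning visitors.

### 1.3. Brief Outline

Sec. 2 discusses earlier work and Sec. 3 defines the problem. Sec. 4 states the main theorem, proves its hardness parts, and develops substitutes for monotonicity and submodularity. Sec. 5 uses these to prove the algorithmic part. Sec. 6 concludes.

## 2. Related Work

The closest work is (Shao & Xue). Their reduction from vertex cover has $r=0$ and addresses exact optimization only. They evaluate a greedy heuristic experimentally and note that their results do not yield a $1-1/e$ guarantee.

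Their model extends (Rosenfeld & Globerson, 2016), where the goal is to maximize the probability of reaching $\sigma$. That objective is monotone and submodular, so it has a $(1-1/e)$-approximation, and it is NP-hard to optimize exactly. A related guarantee for PageRank appears in (Olsen et al., 2010). The hardness of maximum coverage (Feige, 1998) does not transfer directly to these problems, because a walk that passes through a state forgets where it came from. Our Theorem 3 supplies a $1-1/e$ hardness bound for Markov chains.

Assortment optimization under Markov chain choice is also closely related. Its unconstrained version is an optimal stopping problem (Blanchet et al., 2016; Feldman & Topaloglu, 2017), and our Lemma 4 is that known fact. With a cardinality constraint, it is APX-hard even for uniform prices and has a $(1/2-\varepsilon)$-approximation (Désir et al., 2020; see also Udwani, 2021). When $r=0$, the increase in expected length is an assortment revenue, so those algorithms give $1/2-\varepsilon$ for our objective. They assume fixed prices and do not cover the feedback present when $r>0$.

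Several of our tools come from elsewhere.

- Guarantees of the form "$(1-1/e)\cdot$ benefit $-$ cost" are due to (Sviridenko et al., 2017). Raising the weight of the benefit over time is the distorted greedy method of (Feldman, 2019) and (Harshaw et al., 2019). Their costs are additive and ours are not, so we combine the method with optimal stopping.
- To handle two objectives at once, we guess heavy elements as in (Chekuri et al., 2010) and round a Pareto set as in (Papadimitriou & Yannakakis, 2000).
- Our main reduction uses long codes and influence decoding as in (Khot et al., 2007). Cyclic shifts of long codes were used for directed problems in (Guruswami et al., 2008) and (Svensson, 2013). We add shifts at many different scales and analyze them with a logarithmic potential.

## 3. Problem Formulation

There are $n$ old pages and a new page $\sigma=n+1$. An old page $i$ has transition row $q_i$ if it links to $\sigma$, and $\bar q_i$ if it does not. The page $\sigma$ has a fixed row $q_\sigma$. Rows are nonnegative and sum to at most one, and the missing mass is the probability of leaving the site. For all $i,j\in[n]$ we require:

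1. $\bar q_{i\sigma}=0$;
2. $q_{ij}\le \bar q_{ij}$;
3. $\sum_{l=1}^{n+1}q_{il}\ge\sum_{l=1}^{n+1}\bar q_{il}$.

For $S\subseteq[n]$, the matrix $\rho(S)$ uses $q_i$ for $i\in S\cup\{\sigma\}$ and $\bar q_i$ otherwise. Let $\ell_i(S)$ be the expected number of transitions of a walk from $i$, so that

$$\ell_i(S)=\sum_j\rho_{ij}(S)\,(1+\ell_j(S)).$$

As is implicit in (Shao & Xue), we assume these expectations are finite for every $S$. Given an initial distribution $\pi$ and a budget $k\in[n]$, we seek

$$\mathrm{OPT}=\max_{|S|\le k}f(S),\qquad f(S)=\sum_i\pi_i\ell_i(S).$$

All data are rational, and $N$ denotes the input length in bits. An algorithm has *ratio* $\beta$ if it always outputs a feasible $S$ with $f(S)\ge\beta\cdot\mathrm{OPT}$. The *return probability* of an instance is

$$r=\frac{\sum_{j\in[n]}q_{\sigma j}}{1-q_{\sigma\sigma}}\in[0,1].$$

We write $\alpha=1-1/e$, so that $\Gamma(r)=\alpha(1-r)/(1-\alpha r)$.

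A *unique game* consists of a bipartite graph $(V,W,E)$, an alphabet $[R]$, and a permutation $\phi_e$ of $[R]$ for each edge. A labeling $\Lambda$ satisfies $e=(v,w)$ if $\phi_e(\Lambda(v))=\Lambda(w)$. The *value* of the game is the largest fraction of edges that one labeling satisfies. We use the following statement, conjectured in (Khot, 2002).

**Unique Games Theorem** (OpenAI, 2026, Theorem 1.1). *For every $\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\delta$ from those of value at most $\delta$.*

This result is a recent preprint. It is used only in Theorem 3 and, through it, in Theorem 1(b). Both may instead be read as conditional on Khot's conjecture.

## 4. Theoretical Results

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

*(a) A deterministic algorithm running in time $N^{O(1/\varepsilon^2)}$ has ratio $(1-\varepsilon)\Gamma(r)$ on every instance, where $r$ is the instance's return probability. For $r=0$, a polynomial-time greedy algorithm has ratio $1-1/e$.*

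*(b) Fix a rational $r\in[0,1)$. Given the Unique Games Theorem, achieving ratio $\Gamma(r)+\varepsilon$ on instances with return probability $r$ is NP-hard.*

*(c) With no restriction on $r$, achieving ratio $2^{-N^{1-\varepsilon}}$ is NP-hard.*

*Parts (b) and (c) hold even if the links among old pages are acyclic and $q_{i\sigma}=1$ for every old page $i$.*

### 4.1. NP-Hardness of Approximation

We will build a walk that carries a vector of counters modulo $m$. A good labeling singles out one counter, which passes zero about once per walk. Its doing so is a rare event that changes the visitor's prospects abruptly. We first show that functions with no influential coordinate rarely change so abruptly.

#### 4.1.1. Functions with few jumps

Give $\mathbb Z_m^R$ the uniform measure. For a character $\chi$, let $\operatorname{supp}\chi$ be the set of coordinates on which it depends, and let $|\chi|$ be the size of that set. For $h:\mathbb Z_m^R\to[0,1]$, define

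$$\mathrm{Inf}^{\le d}_a(h)=\sum_{\substack{|\chi|\le d\\ a\in\operatorname{supp}\chi}}|\hat h(\chi)|^2,\qquad I_D(h)=\sum_\chi\min(|\chi|,D)\,|\hat h(\chi)|^2 .$$

Note that $\sum_a\mathrm{Inf}_a^{\le d}(h)\le d$. We use hypercontractivity (O'Donnell, 2014, Chapter 10): a real function $u$ whose characters all have $|\chi|\le d$ satisfies $\mathbb E u^4\le(9m)^d(\mathbb Eu^2)^2$.

Write $z\sim\theta$ when $z\in\{0,1\}^R$ has independent coordinates of mean $\theta$.

**Lemma 2.** *For all integers $m\ge2$, $J\ge1$ and every $\gamma>0$, there are an integer $D$, rationals $\theta_1,\dots,\theta_J\in[1/D,1/2]$ and a rational $\tau\in(0,1)$ with the following property. For every $R$, if $h:\mathbb Z_m^R\to[0,1]$ has $\mathrm{Inf}_a^{\le D}(h)\le\tau$ for all $a$, then*

$$\sum_{j=1}^J\frac1{\theta_j}\Pr_{x,\;z\sim\theta_j}\big[\,|h(x+z)-h(x)|>\gamma\,\big]\le1+\frac{48}{\gamma^2}I_D(h).$$

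The point is that the right side does not grow with $J$.

*Proof.* Put $C(d)=256\gamma^{-4}(9m)^d$ and $d_1=1$. Choose integers $d_{j+1}\ge2d_j$ so large that $C(d_j)d_j^2/d_{j+1}\le1/(2J)$. Set $\theta_j=1/d_{j+1}$ and $D=d_{J+1}$, and choose $\tau$ with $C(D)D\tau\le1/(2J)$.

Fix $j$, and abbreviate $d=d_j$, $\theta=\theta_j$ and $\Delta_zu(x)=u(x+z)-u(x)$. Split $h=h^{\le d}+h^{>d}$ according to $|\chi|$. If $|\Delta_zh|>\gamma$, then one of the two parts changes by more than $\gamma/2$.

For the low part, $\chi(z)=1$ unless $z$ is nonzero somewhere on $\operatorname{supp}\chi$. Hence

$$\mathbb E_x(\Delta_zh^{\le d})^2\le4\sum_az_a\mathrm{Inf}_a^{\le d}(h).$$

Applying hypercontractivity for each fixed $z$ gives

$$\mathbb E_{x,z}(\Delta_zh^{\le d})^4\le16(9m)^d\,\mathbb E_z\Big(\sum_az_a\mathrm{Inf}_a^{\le d}(h)\Big)^2\le16(9m)^d(\theta^2d^2+\theta\tau d).$$

By Markov's inequality,

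$$\theta^{-1}\Pr\big[|\Delta_zh^{\le d}|>\gamma/2\big]\le C(d)(\theta d^2+\tau d)\le1/J.$$

For the high part, $\mathbb E_z|\chi(z)-1|^2\le4\min(1,\theta|\chi|)$. Therefore

$$\theta^{-1}\Pr\big[|\Delta_zh^{>d}|>\gamma/2\big]\le\frac{16}{\gamma^2}\sum_{|\chi|>d_j}\min(d_{j+1},|\chi|)\,|\hat h(\chi)|^2 .$$

Now sum over $j$. For a given $\chi$, let $j^*\le J$ be the largest index with $d_{j^*}<|\chi|$, if there is one. The term $j^*$ has coefficient at most $\min(|\chi|,D)$. The earlier coefficients sum to at most $2d_{j^*}\le2\min(|\chi|,D)$. So the high parts contribute at most $48\gamma^{-2}I_D(h)$, and the low parts contribute at most $1$. □

#### 4.1.2. Hitting a set of states

**Theorem 3.** *Fix $\varepsilon>0$. Given the Unique Games Theorem, it is NP-hard to distinguish the following cases for an acyclic substochastic chain, an initial distribution and an integer $k$:*

- *some set of $k$ states is hit with probability at least $1-\varepsilon$;*
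- *every set of at most $k$ states is hit with probability at most $\alpha+\varepsilon$.*

*Proof.* We prove the bounds $1-3\varepsilon$ and $\alpha+5\varepsilon$, assuming that $1/\varepsilon$ is an integer and at least $10$. Apply Lemma 2 with

$$m=\varepsilon^{-2},\qquad\gamma=\varepsilon^2,\qquad J=192\,\varepsilon^{-8},$$

and then set

$$T=D\varepsilon^{-4},\qquad\eta=\frac\varepsilon T,\qquad p_j=\frac{m}{TJ\theta_j},\qquad\delta=\frac{\varepsilon\tau^2}{4DT}.$$

These choices give $p:=\sum_jp_j\le\varepsilon^2$, $\sum_jp_j\theta_j=m/T$ and $\eta D\le1/2$. None of them depends on $R$. Take a unique game with error $\delta$, and let $\mu$ be the distribution on $V$ proportional to degree.

**Construction.** The chain has *junctions* $(t,v,x)$ with $0\le t\le T$, $v\in V$ and $x\in\mathbb Z_m^R$. It starts with $t=0$, $v\sim\mu$ and $x$ uniform, and it exits from the junctions with $t=T$. From any other junction it performs one round:

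1. With probability $p_j$, for $j\in[J]$, draw $z\sim\theta_j$, pass through a state $(t,v,x,j,z)$ called a *gate*, and replace $x$ by $x+z$. With probability $1-p$, skip this step.
2. Resample each coordinate of $x$ uniformly, independently with probability $\eta$.
3. Choose a random edge $e=(v,w)$ at $v$, and define $y$ by $y_{\phi_e(a)}=x_a$. Choose a random edge $e'=(v',w)$ at $w$, and define $x'$ by $x'_a=y_{\phi_{e'}(a)}$. Move to $(t+1,v',x')$.

Junctions and gates are the only states, and the chain is acyclic. At every junction level, $v\sim\mu$ and $x$ is uniform and independent of $v$. A gate is therefore visited with probability

$$\omega=\mu(v)\,m^{-R}\,p_j\,\theta_j^{|z|}(1-\theta_j)^{R-|z|},$$

where $|z|$ is the number of ones in $z$.

Let $k$ be a common denominator of these numbers. We can take it to be a constant multiple of $|E|$. Replace each gate by $k\omega$ copies and each junction by $k/\varepsilon$ copies, with the walk entering a uniformly random copy. Each gate copy is now visited with probability exactly $1/k$, and each junction copy with probability at most $\varepsilon/k$. The construction takes polynomial time.

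**Completeness.** Let $\Lambda$ satisfy a $1-\delta$ fraction of the edges. Select all copies of the gates with $x_{\Lambda(v)}=0$ and $z_{\Lambda(v)}=1$. Their visiting probabilities sum to $T\sum_jp_j\theta_j/m=1$, so exactly $k$ states are selected.

Call $x_{\Lambda(v)}$ the *counter*. Its initial value $Y$ is uniform. Conditioned on the past, step 1 increments it with probability $m/T$. The number $B$ of increments is thus binomial with parameters $T$ and $m/T$, and is independent of $Y$.

Both edges in step 3 are uniformly distributed. So, except with probability $T(\eta+2\delta)\le2\varepsilon$, the counter is never resampled and only satisfied edges are used. In that case the walk hits a selected gate whenever $0$ is among $Y,\dots,Y+B-1$ modulo $m$. This last event has probability

$$\mathbb E\min(1,B/m)\ge1-\frac{\mathbb E|B-m|}{m}\ge1-m^{-1/2}=1-\varepsilon .$$

The hitting probability is therefore at least $1-3\varepsilon$.

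**Soundness.** Suppose the game has value at most $\delta$, and let $|S|\le k$. The junction copies in $S$ are hit with total probability at most $\varepsilon$. We set them aside and assume that $S$ consists of gate copies.

Give a walk payoff $\varepsilon$ if it hits $S$, and payoff $1$ otherwise. Let $U_t(v,x)\in[\varepsilon,1]$ be the expected payoff of a walk started at $(t,v,x)$, so that $U_T=1$. We bound how much $\mathbb E\ln U_t$ can fall in each round, working backwards.

Fix $t<T$. For each $v$, let $g_v(x)$ and $h_v(x)$ be the expected payoffs from the start of step 3 and step 2, respectively. Both take values in $[\varepsilon,1]$.

*Step 3.* By Jensen's inequality,

$$\mathbb E_{v,x}\ln g_v(x)\ge\mathbb E_{v,x}\ln U_{t+1}(v,x).\tag{1}$$

Call $v$ *bad* if $\mathrm{Inf}_a^{\le D}(g_v)>\tau$ for some $a$. We claim that

$$\mu(\text{bad})\le4D\delta/\tau^2=\varepsilon/T.\tag{2}$$

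Let $G_w(y)$ be the expected payoff from the middle of step 3. Then $g_v$ is an average of the functions $G_w$ with permuted coordinates. Label each bad $v$ by a coordinate $a$ that witnesses its badness. Influences are convex and at most $1$, so at least a $\tau/2$ fraction of the edges $e=(v,w)$ at $v$ have $\mathrm{Inf}^{\le D}_{\phi_e(a)}(G_w)\ge\tau/2$.

Each $w$ has at most $2D/\tau$ coordinates of influence at least $\tau/2$. Label it by a random one, if any exists. In expectation this labeling satisfies at least a $\mu(\text{bad})\tau^2/(4D)$ fraction of the edges, which proves (2).

*Step 2.* Fix $v$ and drop it from the notation. We have $\hat h(\chi)=(1-\eta)^{|\chi|}\hat g(\chi)$. In particular, $I_D(h)\le I_D(g)$, and no influence of $h$ exceeds the corresponding influence of $g$. Since $\eta D\le1/2$,

$$1-(1-\eta)^{2|\chi|}\ge\eta\min(|\chi|,D).$$

The function $u\mapsto\ln u+u^2/2$ is concave on $(0,1]$, so Jensen's inequality gives

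$$\mathbb E\ln h\ge\mathbb E\ln g+\tfrac12(\mathbb Eg^2-\mathbb Eh^2)\ge\mathbb E\ln g+\tfrac\eta2I_D(g).\tag{3}$$

*Step 1.* Let $s(x,j,z)$ be the fraction of the copies of gate $(t,v,x,j,z)$ that lie in $S$. Put

$$b_{t,v}=\sum_jp_j\,\mathbb E_{x,\,z\sim\theta_j}s(x,j,z).$$

Then $\sum_t\mathbb E_vb_{t,v}=|S|/k\le1$. Define

$$\bar h(x)=(1-p)h(x)+\sum_jp_j\,\mathbb E_{z\sim\theta_j}h(x+z),$$

$$\xi(x)=\frac1{\bar h(x)}\sum_jp_j\,\mathbb E_{z\sim\theta_j}\big[s(x,j,z)\,h(x+z)\big].$$

We have $U_t(v,x)\ge\bar h(x)(1-\xi(x))$ and $0\le\xi\le p/\varepsilon\le\varepsilon$. Also $\mathbb E\ln\bar h\ge\mathbb E\ln h$, by Jensen's inequality and translation invariance.

Say that $(x,z)$ is a *jump* if $|h(x+z)-h(x)|>\varepsilon^2$. Since $\varepsilon\le h\le1$,

$$\frac{h(x+z)}{h(x)}\le1+\varepsilon+\varepsilon^{-1}\mathbf 1_{\rm jump}.$$

Combine this with $\bar h\ge(1-\varepsilon)h$ and $-\ln(1-\xi)\le\xi/(1-\varepsilon)$. Since $(1+\varepsilon)/(1-\varepsilon)^2\le1+4\varepsilon$ and $(1-\varepsilon)^{-2}\le2$, we obtain

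$$-\mathbb E_x\ln(1-\xi)\le(1+4\varepsilon)b_{t,v}+\frac2\varepsilon\sum_jp_j\Pr_{x,\,z\sim\theta_j}[\text{jump}].$$

If $v$ is not bad, Lemma 2 bounds the last term by

$$\frac{2m}{\varepsilon TJ}\big(1+48\varepsilon^{-4}I_D(g)\big)\le\frac\varepsilon T+\frac\eta2I_D(g).$$

The term $\frac\eta2I_D(g)$ is exactly what was gained in (3). Hence, for such $v$,

$$\mathbb E_x\ln U_t(v,x)\ge\mathbb E_x\ln g_v(x)-(1+4\varepsilon)b_{t,v}-\varepsilon/T .$$

For bad $v$ we simply use $-\ln(1-\xi)\le1$, which gives $\mathbb E_x\ln U_t\ge\mathbb E_x\ln g_v-1$.

Average over $v$, apply (1) and (2), and sum over $t$. The result is $\mathbb E\ln U_0\ge-1-6\varepsilon$, and so $\mathbb EU_0\ge e^{-1-6\varepsilon}\ge1/e-3\varepsilon$. The probability of missing $S$ is at least $\mathbb EU_0-\varepsilon$. Restoring the junction copies, the hitting probability is at most $\alpha+5\varepsilon$. □

#### 4.1.3. From hitting probability to expected length

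*Proof of Theorem 1(b).* Take a chain from Theorem 3 with error $\zeta$, having $n$ states and initial distribution $\nu$. Use its transition matrix as $\bar Q$. Set $q_{i\sigma}=1$ for all old pages and $\pi=\nu$. With $M=\lceil(n+1)/\zeta\rceil$, let

$$q_{\sigma\sigma}=1-\frac1M,\qquad q_{\sigma j}=\frac{r\nu_j}M .$$

Constraints 1–3 hold, all expected lengths are finite, and the return probability is $r$.

Let $c$ be the probability that the chain hits $S$. Let $A\le n$ be its expected number of transitions before it hits $S$ or exits. Then

$$f(S)=A+c\,(1+\ell_\sigma(S)),\qquad1+\ell_\sigma(S)=M+r+rf(S).$$

Solving gives $f(S)=(cM+A+cr)/(1-rc)$, and hence

$$\frac{c}{1-rc}\le\frac{f(S)}M\le\frac{c+\zeta}{1-rc}.$$

It is thus NP-hard to distinguish

$$\frac{\mathrm{OPT}}M\ge\frac{1-\zeta}{1-r(1-\zeta)}\qquad\text{from}\qquad\frac{\mathrm{OPT}}M\le\frac{\alpha+2\zeta}{1-r(\alpha+\zeta)}.$$

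As $\zeta\to0$, the second bound divided by the first tends to $\Gamma(r)$. Since $f$ can be evaluated exactly in polynomial time, an algorithm with ratio $\Gamma(r)+\varepsilon$ would distinguish the two cases for small enough $\zeta$. □

#### 4.1.4. Unrestricted return probability

The next reduction encodes path lengths as exponents of a small probability. It adapts the use of vertex cover for shortest-path interdiction (Bar-Noy et al., 1995).

*Proof of Theorem 1(c).* Take a vertex cover instance on vertex set $[m]$, with $m$ large and budget $k-1$. Let $\delta=2^{-B}$, where $B=m^C$ and $C>3/\varepsilon$ is an integer. The old pages are $[m]$ and a hub. Walks start at $\sigma$, and a linked page leads to $\sigma$ with probability one. The remaining rows are as follows.

- From $\sigma$, go to $i\in[m]$ with probability $\delta^{2i}/m$, exit with probability $\delta^{2m}$, and otherwise go to the hub.
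- From an unlinked $i\in[m]$, go to each neighbor $j>i$ with probability $\delta^{2(j-i)-1}/m$, exit with probability $\delta^{2(m-i)}$, and otherwise go to the hub.
- From the unlinked hub, exit.

Let $\xi(S)>0$ be the probability that a walk from $\sigma$ exits before returning to $\sigma$. An excursion has at most $m+2$ transitions, so $1/\xi-1\le f\le(m+2)/\xi$.

If $S$ is a vertex cover together with the hub, no excursion visits two unlinked pages of $[m]$. Then $\xi\le2\delta^{2m}$ and $f\ge\delta^{-2m}/4$.

If there is no cover of size $k-1$, every feasible $S$ omits either the hub or both ends of some edge $i<j$. In the first case $\xi\ge1/2$. In the second, the walk $\sigma,i,j$ followed by an exit shows that $\xi\ge\delta^{2m-1}/m^2$. Either way, $f\le m^2(m+2)\delta^{1-2m}$.

The ratio of the two bounds is $4m^2(m+2)2^{-B}$. Since $N=O(m^3B)$, this is below $2^{-N^{1-\varepsilon}}$ for large $m$. □

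### 4.2. Substitutes for Monotonicity and Submodularity

The notation from here on is independent of Sec. 4.1. We temporarily fix the value $\lambda$ of a click to $\sigma$, which turns the problem into one of optimal stopping.

#### 4.2.1. The offer chain

Give each old page $i$ a companion state $i'$, its *offer*. The *offer chain* moves from $i$ to $i'$ with probability $q_{i\sigma}$, and from $i$ to an old page $j$ with probability $q_{ij}$. It moves from $i'$ to $j$ with probability $(\bar q_{ij}-q_{ij})/q_{i\sigma}$. All remaining mass exits. If $q_{i\sigma}=0$, then $q_i=\bar q_i$, and we let the unreachable state $i'$ exit.

Constraints 1–3 make this chain substochastic. If offers are ignored, it is the walk under $\rho(\emptyset)$ on the old pages, so it is transient. If it is stopped at its first offer from $S$, it is the walk under $\rho(S)$ up to the first click to $\sigma$.

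Let $a_i\ge0$ be the expected number of arrivals at pages after the offer $i'$. These are the steps that a click from $i$ displaces. Start the chain from a subprobability vector $\nu$ on the old pages, and let $x_{\nu,i}(S)$ be the probability that its first offer from $S$ is $i'$. Define

$$c_\nu(S)=\sum_{i\in S}x_{\nu,i}(S),\qquad d_\nu(S)=\sum_{i\in S}a_i\,x_{\nu,i}(S).$$

Both can be computed by solving linear systems.

#### 4.2.2. Pruning

Consider stopping rules, possibly depending on the history, that stop only at offers from $S$. Stopping at $i'$ earns $\lambda-a_i$, and never stopping earns zero. Let $F_\nu(S,\lambda)\ge0$ be the largest expected reward. Unlike $f$, this is monotone in $S$.

**Lemma 4.** *For rational $\lambda\ge0$, one can compute in polynomial time a set $P=\mathrm{Prune}(S,\lambda)\subseteq S$ such that, for every $\nu$,*

$$F_\nu(S,\lambda)=\lambda c_\nu(P)-d_\nu(P).$$

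*Proof.* Let $K$ be the transition matrix of the offer chain. Minimize the sum of the entries of $u$ subject to $u\ge Ku$ and $u(i')\ge\lambda-a_i$ for $i\in S$. The constant vector $\lambda$ is feasible, and transience forces $u\ge0$. Along the chain, $u$ is a nonnegative supermartingale that dominates the reward. So no rule earns more than $\nu\cdot u$.

At an optimal $u$, let $P=\{i\in S:u(i')=\lambda-a_i\}$. At every state other than an offer from $P$ we have $u=Ku$, since otherwise that entry could be decreased. By transience, stopping at the first offer from $P$ earns exactly $\nu\cdot u$. □

#### 4.2.3. An exchange inequality

Fix $\nu$ and omit it from the notation. Let $O\subseteq[n]$ be a comparison set and let $P=\mathrm{Prune}(S,\lambda)$. On the unstopped offer chain, let $\mathcal E_i$ be the event that the first offer from $O$ is $i'$. Let $\mathcal H$ be the event that some offer from $P$ occurs. For $i\in O$ and $\mu\ge0$, put

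$$g_i(\mu)=\mu\Pr[\mathcal E_i\setminus\mathcal H]-a_i\Pr[\mathcal E_i],$$

and write $g^+=\max(g,0)$.

**Lemma 5.** *For every $\mu\ge0$ and $i\in O$:*

1. $F(S\cup\{i\},\mu)\ge F(S,\lambda)+(\mu-\lambda)c(P)+g_i(\mu)^+$;
2. $\sum_{l\in O}g_l(\mu)\ge\mu\,(c(O)-c(P))-d(O)$;
3. $g_i(\mu)\le\mu\,x_i(O)$, *and* $g_i(\lambda)\le0$ *if* $i\in S$.

*Proof.* With click value $\mu$, stopping at the first offer from $P$ earns $\mu c(P)-d(P)=F(S,\lambda)+(\mu-\lambda)c(P)$.

Now modify this rule so that it also stops at the first offer from $O$, provided that this offer is $i'$ and the rule has not yet stopped. The modified rule stops exactly on $\mathcal H\cup\mathcal E_i$. Since all $a_l\ge0$, its expected displacement is at most $d(P)+a_i\Pr[\mathcal E_i]$. Taking the better of the two rules proves 1.

The events $\mathcal E_l$ are disjoint and have probabilities $x_l(O)$, while $\Pr[\mathcal H]=c(P)$. This proves 2 and the first claim of 3. The last claim is 1 with $\mu=\lambda$ and $i\in S$. □

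## 5. The Algorithm

### 5.1. Evaluating the objective

Let $L(S)=1+\ell_\sigma(S)$ be the true value of a click to $\sigma$. By the strong Markov property,

$$\nu\cdot\boldsymbol\ell(S)=\big(\nu\cdot\boldsymbol\ell(\emptyset)-d_\nu(S)\big)+c_\nu(S)L(S).$$

The term in parentheses is nonnegative, because it counts the transitions made before the first click.

Two starting vectors matter. New visitors start from $\nu_1=(\pi_i)_{i\in[n]}$. Returning visitors start from $\nu_2=(q_{\sigma i}/(1-q_{\sigma\sigma}))_{i\in[n]}$, which has total mass $r$. Use the subscripts $1$ and $2$ for these vectors, and define

$$A_1(S)=\nu_1\cdot\boldsymbol\ell(\emptyset)-d_1(S)\ge0,$$

$$A_2(S)=\frac1{1-q_{\sigma\sigma}}+r+\nu_2\cdot\boldsymbol\ell(\emptyset)-d_2(S)\ge1 .$$

The recursion for $\ell_\sigma$ and the definition of $f$ become

$$L(S)=A_2(S)+c_2(S)L(S),\tag{4}$$

$$f(S)=\pi_\sigma(L(S)-1)+A_1(S)+c_1(S)L(S).\tag{5}$$

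Equation (4) implies $c_2(S)<1$. Also $c_2(S)\le r$.

### 5.2. Greedy updates

When $r=0$, the value $L(S)=\lambda:=1/(1-q_{\sigma\sigma})$ does not depend on $S$. The following algorithm begins by undervaluing clicks, raises their value gradually, and prunes at the end.

**Algorithm 1** Greedy solver for $r=0$

1. Set $S_0=\emptyset$, and $\lambda_j=(1-1/k)^{k-j}\lambda$ for $0\le j\le k$.
2. For $j=0,\dots,k-1$, let $S_{j+1}=S_j\cup\{i\}$, where $i\in[n]$ maximizes $F_1(S_j\cup\{i\},\lambda_{j+1})$.
3. Return $\mathrm{Prune}(S_k,\lambda)$.

**Theorem 6.** *If $r=0$, Algorithm 1 has ratio $1-(1-1/k)^k\ge1-1/e$.*

*Proof.* Let $O$ be optimal. Apply Lemma 5 to $(S_j,\lambda_j)$ with $\mu=\lambda_{j+1}$, noting that $\lambda_{j+1}-\lambda_j=\lambda_{j+1}/k$. Since $|O|\le k$, parts 1 and 2 give

$$F_1(S_{j+1},\lambda_{j+1})\ge F_1(S_j,\lambda_j)+\frac{\lambda_{j+1}c_1(O)-d_1(O)}k .$$

The terms involving $c_1(P)$ have cancelled. Summing over $j$ yields

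$$F_1(S_k,\lambda)\ge\big(1-(1-1/k)^k\big)\lambda c_1(O)-d_1(O).$$

By Lemma 4 and (5), the output has value at least

$$\pi_\sigma(\lambda-1)+A_1(O)+\big(1-(1-1/k)^k\big)\lambda c_1(O).$$

The first two terms are nonnegative, so the claim follows. □

### 5.3. Serving new and returning visitors together

When $r>0$, we need the same kind of guarantee for $\nu_1$ and $\nu_2$ at once. This is possible because the pruned set in Lemma 4 does not depend on $\nu$. Assume that $1/\varepsilon$ is an integer and at least $10$, and put $\beta=\alpha-4\varepsilon>0$.

**Algorithm 2** Candidate list for a click value $\lambda>0$

1. List every feasible set of size at most $3/\varepsilon^2$.
2. For every $H\subseteq[n]$ with $|H|\le2/\varepsilon^2$ and every integer $1\le m\le k-|H|$, do the following.
   - Set $\mathcal S_0=\{H\}$, and $\lambda_j=(1+1/m)^{j-m}\lambda$ for $0\le j\le m$.
   - For $j=0,\dots,m-1$, form all sets $S'=S\cup\{i\}$ with $S\in\mathcal S_j$ and $i\in[n]$. Round $F_1(S',\lambda_{j+1})$ and $F_2(S',\lambda_{j+1})$ down to integer powers of $1+\varepsilon/m$, leaving zeros unchanged. Let $\mathcal S_{j+1}$ contain one set for each rounded pair that occurs.
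   - List $\mathrm{Prune}(S,\lambda)$ for every $S\in\mathcal S_m$.

All listed sets are feasible. If $\lambda$ has polynomial bit length, so does every value of $F$ that occurs. Each $\mathcal S_j$ then has size polynomial in $N$ and $1/\varepsilon$, and the running time is $N^{O(1/\varepsilon^2)}$.

**Lemma 7.** *For every $O$ with $|O|\le k$, some listed set $P$ satisfies*

$$\lambda c_s(P)-d_s(P)\ge\beta\lambda c_s(O)-d_s(O)\qquad\text{for both }s=1,2.$$

*Proof.* If $|O|\le3/\varepsilon^2$, take $P=O$. Otherwise, let $H$ consist of the pages $i\in O$ with $x_{s,i}(O)>\varepsilon^2c_s(O)$ for some $s$, and let $m=|O\setminus H|$. Then $|H|\le2/\varepsilon^2$ and $m\ge1/\varepsilon$. We follow this run of the algorithm and construct sets $S_j\in\mathcal S_j$, starting from $S_0=H$. Every set in the run contains $H$.

Given $S_j$, let $P_j=\mathrm{Prune}(S_j,\lambda_j)$, and let $g_{s,i}$ be the functions of Lemma 5 for the start $\nu_s$. For $i\in O\setminus H$, put

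$$y_{s,i}=\frac{\lambda_j}m\,c_s(P_j)+g_{s,i}(\lambda_j)^+\ge0 .$$

The function $g_{s,i}$ is nondecreasing and $\lambda_{j+1}-\lambda_j=\lambda_j/m$. So part 1 of Lemma 5 gives

$$F_s(S_j\cup\{i\},\lambda_{j+1})\ge F_s(S_j,\lambda_j)+y_{s,i}.\tag{6}$$

Let $\bar y_s$ be the average of $y_{s,i}$ over $i\in O\setminus H$. By part 3, the pages of $H$ contribute nonpositive terms to the sum in part 2. Therefore

$$\bar y_s\ge\frac{\lambda_jc_s(O)-d_s(O)}m.\tag{7}$$

Define vectors $u_i\in\mathbb R^2$ by $u_{i,s}=(y_{s,i}-\bar y_s)/(\lambda c_s(O))$. If $c_s(O)=0$, the numerator vanishes, and we set $u_{i,s}=0$. These vectors average to zero. By part 3 and the choice of $H$, each nontrivial coordinate has mean square at most

$$\frac1m\sum_{i\in O\setminus H}\Big(\frac{x_{s,i}(O)}{c_s(O)}\Big)^2\le\frac{\varepsilon^2}m .$$

Let $Z_j$ be the sum of the vectors chosen at earlier steps, with $Z_0=0$. By averaging, some $i\in O\setminus H$ satisfies

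$$\|Z_j+u_i\|^2\le\|Z_j\|^2+2\varepsilon^2/m.$$

Choose this $i$, and let $S_{j+1}$ be the member of $\mathcal S_{j+1}$ with the same rounded pair as $S_j\cup\{i\}$.

At the end, $\|Z_m\|\le\sqrt2\,\varepsilon$. Let $Y_s$ be the sum of the $m$ chosen values $y_{s,i}$. By (7),

$$Y_s\ge\big(1-(1+1/m)^{-m}-\sqrt2\,\varepsilon\big)\lambda c_s(O)-d_s(O)\ge(\alpha-3\varepsilon)\lambda c_s(O)-d_s(O).$$

The second inequality uses $(1+1/m)^{m+1}\ge e$ and $m\ge1/\varepsilon$.

Each rounding loses a factor of at most $1+\varepsilon/m$, and the increments in (6) are nonnegative. Hence

$$F_s(S_m,\lambda)\ge(1-\varepsilon)Y_s\ge\beta\lambda c_s(O)-d_s(O).$$

By Lemma 4, $P=\mathrm{Prune}(S_m,\lambda)$ has the required property. □

### 5.4. Choosing the value of a click

The full algorithm runs Algorithm 2 for $\lambda=1$ and for $\lambda=1+(1+\varepsilon)^t$, where $t$ ranges over the integers with $|t|\le\mathrm{poly}(N)/\varepsilon$. It returns the listed set with the largest value of $f$.

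*Proof of Theorem 1(a).* The claim for $r=0$ is Theorem 6. In general, let $O$ be optimal and $c=c_2(O)$. Define

$$\lambda^*=\frac{A_2(O)}{1-\beta c},\qquad\kappa=\frac{1-c}{1-\beta c}.$$

By (4), $\lambda^*=\kappa L(O)$. Since $A_2(O)\ge1$, we also have

$$\lambda^*-1=\frac{A_2(O)-1+\beta c}{1-\beta c}\ge\beta\kappa\,(L(O)-1).\tag{8}$$

The number $\lambda^*-1$ is within a constant factor of $A_2(O)-1+c$, which is a rational of polynomial bit length. So one of the values tried satisfies

$$(1-\varepsilon)(\lambda^*-1)\le\lambda-1\le\lambda^*-1,$$

and then $\lambda\ge(1-\varepsilon)\lambda^*$ as well. Let $P$ be the set that Lemma 7 gives for this $\lambda$.

We first check that a click is really worth $\lambda$ under $P$. The case $s=2$ of the lemma gives

$$A_2(P)+\lambda c_2(P)\ge A_2(O)+\beta\lambda c\ge\lambda,$$

where the last step uses $\lambda\le\lambda^*$. By (4), $L(P)\ge\lambda$.

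Now combine (5), the case $s=1$ of the lemma, and (8):

$$\begin{aligned}f(P)&\ge\pi_\sigma(\lambda-1)+A_1(P)+\lambda c_1(P)\\&\ge\pi_\sigma(\lambda-1)+A_1(O)+\beta\lambda c_1(O)\\&\ge(1-\varepsilon)\,\beta\kappa\,f(O).\end{aligned}$$

Finally, $c\le r$ and $1-\alpha r\ge1/e$. These give

$$\beta\kappa\ge\frac{\beta(1-r)}{1-\beta r}\ge\frac{\beta}{\alpha(1+4e\varepsilon)}\,\Gamma(r).$$

The ratio is therefore $(1-O(\varepsilon))\Gamma(r)$, with an absolute constant that does not depend on $r$. Rescaling $\varepsilon$ completes the proof. □

## 6. Conclusions

Bounce rate optimization was known to be NP-hard. Given the Unique Games Theorem and $\mathrm P\ne\mathrm{NP}$, its approximation threshold is $\Gamma(r)$ for every fixed rational return probability $r<1$. This is about $0.632$ at $r=0$, $0.462$ at $r=1/2$ and $0.147$ at $r=0.9$. Under the same assumptions, Theorem 3 shows that the greedy ratio of (Rosenfeld & Globerson, 2016) for reaching $\sigma$ in a general chain is optimal.

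These are worst-case results, and we have run no experiments. Algorithm 1 needs only $O(nk)$ optimal stopping computations, but the exponent in the running time of Algorithm 2 grows as $\varepsilon$ shrinks. The hard instances for Theorem 1(b) also keep visitors on $\sigma$ for a long time. We leave open whether better ratios are possible when every page has a substantial exit probability.

## References

Bar-Noy, A., Khuller, S., and Schieber, B. The complexity of finding most vital arcs and nodes. Technical report, University of Maryland, 1995.

Blanchet, J., Gallego, G., and Goyal, V. A Markov chain approximation to choice modeling. *Operations Research*, 64(4), 2016.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

Désir, A., Goyal, V., Segev, D., and Ye, C. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2), 2020.

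Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Feldman, J. and Topaloglu, H. Revenue management under the Markov chain choice model. *Operations Research*, 65(5), 2017.

Feldman, M. Guess free maximization of submodular and linear sums. In *WADS*, 2019.

Guruswami, V., Manokaran, R., and Raghavendra, P. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

Khot, S. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

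Olsen, M., Viglas, A., and Zvedeniouk, I. A constant-factor approximation algorithm for the link building problem. In *COCOA*, 2010.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

Papadimitriou, C. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

Rosenfeld, N. and Globerson, A. Optimal tagging with Markov chain optimization. In *Advances in Neural Information Processing Systems*, 2016.

Shao, S. and Xue, J. Bounce rate optimization with Markov traffic models. Manuscript, Columbia University.

Svensson, O. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9, 2013.

Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4), 2017.

Udwani, R. Submodular order functions and assortment optimization. arXiv:2107.02743, 2021.
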